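# Recovering Motifs Planted in Trees from a Constant Model: The Structural Bias of the Myerson-Taylor Index

Claude

*Autonomous unpublished manuscript*

## Abstract

The Myerson-Taylor interaction index of Bui et al. (2024) underlies the graph explainer MAGE. Its advantage over the Shapley-Taylor index was tested by recovering planted motifs. We show that such a test can be passed with no information from the model. Adding a constant to a model changes its index by a term that depends only on the graph. For sum-pooled message-passing networks with a linear output, this term is the entire difference between the two indices. For the constant model 1 at order two, a non-adjacent pair has a positive score exactly when it lies on an induced cycle. The positive pair scores sum to less than $n$ on every $n$-node graph, and sparse random graphs approach this bound as their average degree grows. With the ground-truth size budget and positive attributions only, MAGE applied to a negative constant exactly recovers a five-cycle, house or $3\times3$ grid planted in any tree. From order three on, a positive constant recovers every 2-connected motif planted in a tree. Finally, for every fixed network of the above type with a nonzero output bias, deciding whether a pair score is nonzero is NP-hard at maximum degree three.

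## 1. Introduction

Game-theoretic explainers score the nodes of a graph by evaluating a graph neural network (GNN) on subgraphs. The Shapley-Taylor index (Sundararajan et al., 2020) extends these scores to small groups of nodes. Bui et al. (2024) made it depend on the edges: following Myerson (1977), they value a disconnected subgraph by summing the outputs on its components. They characterize the resulting Myerson-Taylor index by five axioms, and their explainer MAGE returns the connected subgraphs with the largest scores. In their ablation, this change of index raises the F1 score from 0.709 to 0.858 on BA-2Motifs and from 0.636 to 0.832 on BA-HouseGrid. Three questions remain.

*First*, what does the change of index add? A sum over components counts any constant part of the output once per component. The index therefore also scores the number of components, which is unrelated to the model.

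*Second*, how far can the benchmark scores be improved, and what would a perfect score establish? If the extra term favors the planted motifs, a high score need not reflect anything the model has learned.

*Finally*, how large can the extra term be, and can it be avoided?

**Proposed work.** We study the index of the constant model, which we call the *structural bias*.

- For sum-pooled networks with a linear output, the two indices differ exactly by a multiple of the bias (Proposition 4.2). Its positive interactions lie in the cyclic parts of the graph (Theorem 4.3).
- With the settings of Bui et al., a negative constant attains F1 score 1 on every tree with one planted five-cycle, house or grid. At orders three and higher, a positive constant does so for all 2-connected motifs (Theorem 4.4). Every classifier behaves the same way after a large enough common shift of its logits, which changes no prediction (Corollary 4.5).
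- We bound the second-order bias on all graphs, with the optimal leading constant (Theorem 5.1). The main tool is an inequality for site percolation. Recalibrating the output does not remove the effect in general. At orders three and higher, neither does dropping the fairness axiom (Propositions 5.2 and 5.3).

We also obtain a setting in which the Shapley-Taylor index takes linear time, while the Myerson-Taylor index is NP-hard to approximate within any factor (Theorem 4.6).

## 2. Related Work

**Evaluating explainers.** Adebayo et al. (2018) found that some saliency maps survive randomization of the model. Nie et al. (2018) showed that guided backpropagation partly reconstructs its input. Srinivas and Fleuret (2021) used the shift invariance of the softmax to alter gradient explanations, and we use the same invariance. For GNNs, Faber et al. (2021) observed that a model can predict one class through its bias term without using that class's motif. Pereira et al. (2023) built a model-free baseline that scores highly on node-classification benchmarks. Our result concerns an existing axiomatic explainer: we prove that it contains a model-free motif detector.

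**Cooperative game theory.** The Myerson and Shapley values agree on games that are additive over components (see Chen et al., 2019). The closest earlier object to the structural bias is the attachment centrality of Skibski et al. (2019). Up to an affine change, it is the first-order version of the bias, and they prove that computing it exactly is #P-hard. We treat interactions, for which we obtain the support, the extremal size and hardness of approximation. Muschalik et al. (2025) compute Shapley interactions of linear-readout GNNs from receptive fields, and we use their locality argument. Tarkowski et al. (2020) and Heidari and Rabusseau (2026) approximate Myerson scores by sampling and by surrogate models. The bias studied here belongs to the exact index, so better approximation does not remove it.

## 3. Preliminaries

Let $G=(V,E)$ be a simple graph with $n$ nodes. A model is a function $f:2^V\to\mathbb R$. We identify $T\subseteq V$ with its induced subgraph, which has edge set $E_T$ and set of components $\zeta(T)$. Write
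$$\kappa(T)=|\zeta(T)|,\qquad \beta(T)=|E_T|-|T|+\kappa(T).$$
Thus $\beta(T)$ is the dimension of the cycle space of $T$. A *hole* is an induced cycle with at least four nodes. A *cyclic block* is a maximal 2-connected subgraph, where 2-connected graphs have at least three nodes. We write $x^+=\max(x,0)$. Throughout, $2\le k\le n$, and indices are evaluated on sets $S$ with $1\le|S|\le k$.

**The Shapley-Taylor index.** For $F\ne\emptyset$, let $u_F(T)=\mathbf 1[F\subseteq T]$. These functions and the constant $1$ form a basis of the space of models.

**Definition 3.1** (Sundararajan et al., 2020). The index $\Phi^k$ is the linear map that vanishes on constants and acts on $u_F$ as follows. If $|F|<k$, it gives $1$ to $F$. Otherwise, it gives $1/\binom{|F|}{k}$ to each $k$-subset of $F$. All other sets receive $0$.

Let $\delta_{ij}f(T)=f(T\cup ij)-f(T\cup i)-f(T\cup j)+f(T)$. Let $T_{ij}$ be the set of nodes preceding both $i$ and $j$ in a uniformly random ordering. Then, for $T\subseteq V\setminus ij$,
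$$\Phi^2_{ij}(f)=\mathbb E\,\delta_{ij}f(T_{ij}),\qquad \Pr[T_{ij}=T]=2\int_0^1(1-p)\,p^{|T|}(1-p)^{n-2-|T|}\,dp. \tag{1}$$

**The Myerson-Taylor index.** Let $f|_E(T)=\sum_{R\in\zeta(T)}f(R)$.

**Definition 3.2** (Bui et al., 2024). The $k$-order Myerson-Taylor index is $\Psi^k(f)=\Phi^k(f|_E)$.

**Motif search.** Given budgets $m$ and $M$, the search chooses disjoint connected sets $S_1,\dots,S_m$, possibly empty, with at most $M$ nodes in total. It maximizes
$$\sum_{l=1}^m\ \sum_{S\subseteq S_l,\ 1\le|S|\le k}\big(\Psi^k_S(f)\big)^+. \tag{2}$$
For $k=2$, this is the objective of MAGE with $\tau=1$, the setting of its quantitative experiments. For $k\ge3$, it is the direct extension.

## 4. Explaining a Constant Model

All proofs are in Appendix A.

### 4.1 The Structural Bias

The restriction of the constant model $1$ is $\kappa$.

**Definition 4.1** (Structural bias). Let $K^k=\Psi^k(1)=\Phi^k(\kappa)$. We abbreviate $K^2_{ij}$ to $K_{ij}$.

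Call $f$ an *additive network with bias $b$* if
$$f(T)=b+\sum_{v\in T}h_v(T),$$
where $h_v(T)$ depends only on the component of $v$ in $T$. It has *radius* $\rho\ge1$ if, in addition, $h_v(T)$ depends only on the nodes of $T$ within distance $\rho$ of $v$ in $G$. Each logit of a message-passing network with sum pooling, a linear output layer and no graph-wide normalization has this form.

**Proposition 4.2** (Decomposition). *For every model $f$ and real $t$, we have $\Psi^k(f+t)=\Psi^k(f)+tK^k$. For every additive network with bias $b$,*
$$\Psi^k(f)=\Phi^k(f)+b\,K^k.$$

For these networks, everything that the Myerson restriction adds depends on the model through the single number $b$.

For $T\subseteq V\setminus ij$, let $s_{ij}(T)$ be the number of components of $T$ adjacent to both $i$ and $j$.

**Theorem 4.3** (Support). *On every graph, $K^k_i=1$ for each node $i$, and the following hold.*

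*(i) The pair scores are*
$$K_{ij}=\begin{cases}\mathbb E\,s_{ij}(T_{ij})-1&\text{if } ij\in E,\\ \mathbb E\,\big(s_{ij}(T_{ij})-1\big)^+&\text{if } ij\notin E.\end{cases}$$
*A non-adjacent pair has $K_{ij}>0$ if it lies on a common hole, and $K_{ij}=0$ otherwise.*

*(ii) Every set $S$ with $|S|\ge2$ and $K^k_S>0$ lies within a cyclic block.*

*(iii) If $k\ge3$, every node on a cycle belongs to such a set.*

Bui et al. leave open the mismatch between their index and the limited depth of a GNN. For additive networks of radius $\rho$, these results describe it exactly at order two. A pair at distance greater than $2\rho$ has $\Phi^2_{ij}=0$ and $\Psi^2_{ij}=bK_{ij}$. Subtracting $b$ from the model removes these scores, but it also makes the two indices identical.

### 4.2 Motif Search

A *planted graph* is a connected graph with disjoint 2-connected induced subgraphs $H_1,\dots,H_m$, called motifs, in which every edge outside the motifs is a bridge. Attaching each motif to a tree by one edge gives such a graph. As in Bui et al., the search receives the true budgets $m$ and $M=\sum_l|H_l|$.

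**Theorem 4.4** (Recovery from a constant). *Let $G$ be a planted graph, and let $f$ equal $c$ on all nonempty connected sets. Let $\hat S$ be the set of nodes selected by any maximizer of (2) with the true budgets.*

*(i) If $c>0$ and $k=2$, then $|\hat S|=M$ and $\hat S$ contains every node that lies on a hole.*

*(ii) If $c>0$ and $k\ge3$, then $\hat S=H_1\cup\dots\cup H_m$.*

*(iii) Suppose that $c<0$, $k=2$ and $m=1$. If $H_1$ is the $3\times3$ grid or an outerplanar graph with a hole, then $\hat S=H_1$.*

Part (iii) covers the five-cycle, the house and the benzene ring. Together, (i) and (iii) show that constants of both signs favor these motifs.

**Corollary 4.5** (Arbitrary classifiers). *For each planted graph and order $k$, there is $\eta>0$ such that Theorem 4.4 remains true when $f$ is within $\eta|c|$ of $c$ on nonempty connected sets. In particular, for any classifier, the conclusions for the corresponding sign of $c$ hold for*

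*(a) each logit, after a number of sufficiently large magnitude is added to all logits;*

*(b) each class probability, at a sufficiently high softmax temperature.*

Neither operation changes a predicted label. The classifier may be untrained, or may depend only on nodes outside the motifs.

### 4.3 Complexity Analysis

The Myerson-Taylor index queries only connected subgraphs, and Bui et al. argue on this basis that it is the easier index to compute. For running time on additive networks, the comparison reverses.

**Theorem 4.6** (Hardness). *Fix an additive network of finite radius with bias $b\ne0$, and consider input graphs of maximum degree three. All nonzero entries of $\Phi^2$ can be computed with $O(n)$ arithmetic operations and evaluations of the $h_v$ on sets of bounded size. Deciding whether $\Psi^2_{ij}\ne0$ for a given pair is NP-hard. Hence it is NP-hard to approximate $\Psi^2_{ij}$ within any multiplicative factor.*

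## 5. Size of the Bias

Let $r=n-\kappa(V)$. The pair scores sum to $-r$, but this does not limit how much positive and negative mass cancels. A single score can be of order $n$, and quadratically many can be positive. We bound their total,
$$P(G)=\sum_{i<j}K_{ij}^+.$$

**Theorem 5.1** (Sharp bound). *Every graph with at least one edge satisfies*
$$P(G)\le\frac{r\,\beta(V)}{r+\beta(V)}<n.$$
*For the random graph $G(n,d/n)$ with fixed $d>4$,*
$$1-\frac{2.41}{d}\le\liminf_{n\to\infty}\frac{\mathbb E\,P}{n}\le\limsup_{n\to\infty}\frac{\mathbb E\,P}{n}\le1-\frac2d.$$
*The lower bound holds even if only non-adjacent pairs are counted. Consequently, $\|K^2\|_1=n+r+2P(G)<4n$, and the constant $4$ is optimal.*

Typical sparse graphs of large average degree are therefore nearly the worst case. On them, a model that always outputs $1$ is credited with almost $n$ units of interaction between non-adjacent nodes.

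For a constant model, one can remove the bias by subtracting the constant. With two output values, no recalibration works in general, even one chosen with knowledge of the graph and the model.

**Proposition 5.2** (Recalibration). *For every even $n\ge12$, there is a connected planar graph with marked nodes that has the following property. Let $g(T)=1$ if $T$ contains a marked node, and $g(T)=0$ otherwise. For every $\varphi:\{0,1\}\to\mathbb R$, some pair $i,j$ of unmarked nodes satisfies*
$$\big|\Psi^2_{ij}(\varphi\circ g)\big|\ge\frac{n-10}{12}\,|\varphi(1)-\varphi(0)|,\qquad \Phi^2_{ij}(\varphi\circ g)=0.$$

One could instead change the index. We recall four of the five axioms of Bui et al., for an index $\mathcal I$ on models with $f(\emptyset)=0$.

- **L:** $\mathcal I$ is linear.
- **RNP:** Suppose $f(T\cup i)=f|_E(T)+f(i)$ whenever $i\notin T$ and $T\cup i$ is connected. Then $\mathcal I_i=f(i)$, and $\mathcal I_S=0$ for all $S\supsetneq\{i\}$.
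- **ID:** $\mathcal I_S(u_F)=0$ if $F$ is connected, $S\subsetneq F$ and $|S|<k$.
- **CE:** The scores of the subsets of each component $C$ of $G$ sum to $f(C)$.

**Proposition 5.3** (Dropping fairness). *Let $k\ge3$, and let $\mathcal I$ be any $k$-order index satisfying these four axioms. For the model $f(T)=\mathbf 1[T\ne\emptyset]$ and every cyclic block $B$,*
$$\sum_{S\subseteq B,\ 3\le|S|\le k}\mathcal I_S(f)=\beta(B).$$
*Sets of three or more nodes that lie in no cyclic block receive $0$.*

At these orders, the positive interactions of every such index total at least $\beta(V)$. This is quadratic in $n$ on dense graphs, in contrast with Theorem 5.1.

## 6. Consequences for the Benchmarks

**Datasets.** BA-2Motifs attaches a five-cycle or a house to a Barabási-Albert base. BA-HouseGrid attaches a house or a $3\times3$ grid. We take the base to be a tree, joined to the motif by one edge. With balanced classes, the mean of $|E|-n$ is then $0.5$ and $2$, respectively. The dataset statistics of Bui et al. give $0.48$ and $1.98$.

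**Quantitative results.** Every node of the five-cycle and the grid lies on a hole, as do four of the five nodes of the house. Theorem 4.4 therefore gives the last three rows of Table 1.

*Table 1. F1 score of MAGE. The first three rows are measured by Bui et al. on correctly classified test graphs, using sampling. The last three are proved for the exact index, with balanced classes and arbitrary tie-breaking.*

| Model explained | Order | BA-2Motifs | BA-HouseGrid |
|---|---|---|---|
| Trained GCN | 2 | 0.858 | 0.832 |
| Trained GIN | 2 | 0.940 | 0.954 |
| Trained GCN | 3 | 0.96 | not reported |
| Positive constant | 2 | at least 0.9 | at least 0.9 |
| Negative constant | 2 | **1** | **1** |
| Positive constant | 3 | **1** | **1** |

The guarantee for a positive constant at order two also survives sampling.

**Proposition 6.1** (Sampling). *Suppose that each motif is a five-cycle, house or $3\times3$ grid, and that the expectation in (1) is estimated from $N$ independent orderings. Then the conclusion of Theorem 4.4(i) holds with probability at least $1-M\cdot0.9^N$.*

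For one motif and the value $N=200$ used by Bui et al., the failure probability is below $10^{-8}$.

**Where constant models arise.** We give three examples.

- *Attention networks.* With identical node features, softmax attention with self-loops gives all nodes the same embedding, whatever the edges. Under mean or max pooling, the class probability is then a positive constant. Bui et al. exclude their GAT on these two datasets, where its accuracy is 41.0% and 52.3%. A GAT of the form just described would score at least 0.9.
- *Untrained ensembles.* If the output layer is initialized symmetrically over $q$ classes, each class probability has expectation $1/q$ on every subgraph. By the law of large numbers, Corollary 4.5 almost surely applies to the average of sufficiently many independent untrained networks.
- *A perfect classifier.* Following Faber et al. (2021), predict "house" if there is a triangle and "cycle" otherwise. This solves BA-2Motifs. On each five-cycle instance, the probability of the predicted class is identically $1$. The Shapley-Taylor index is zero, yet MAGE returns exactly the five-cycle.

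## 7. Conclusion

The Myerson-Taylor index contains a model-independent term that detects cycles. We located this term and determined its largest possible size at order two. On trees with one of the standard planted motifs, it raises the F1 score to its maximum without information from the model. Such scores alone cannot show that the index is more faithful, and a constant model is a useful control when evaluating it.

**Limitation and future work.** We analyze the method as published and have not run its code. We do not determine how much of the reported gain on trained networks is due to the bias. The threshold in Corollary 4.5 depends on the graph and may be small. Theorem 4.4 does not cover base graphs with cycles or acyclic motifs such as nitro groups, and it says nothing about the image and text experiments. The optimal coefficient of $1/d$ in the bound for general graphs of average degree $d$ remains open.

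## A. Proofs

### A.1 The Structural Bias

*Proof of Proposition 4.2.* The first claim follows from $(f+t)|_E=f|_E+t\kappa$. For an additive network, $h_v(R)=h_v(T)$ when $R$ is the component of $v$ in $T$. Hence $f|_E=f-b+b\kappa$. Apply $\Phi^k$, which vanishes on constants. ∎

*Proof of Theorem 4.3.* We have $K^k_i=\kappa(i)-\kappa(\emptyset)=1$.

(i) Fix $T\subseteq V\setminus ij$, and put $s=s_{ij}(T)$. Let $x_i$ and $x_j$ count the components of $T$ adjacent to $i$ and to $j$. Then $\kappa(T\cup i)=\kappa(T)+1-x_i$, and likewise for $j$. Adding both nodes replaces $x_i+x_j-s$ components by one component if $ij\in E$ or $s\ge1$, and by two otherwise. Thus
$$\delta_{ij}\kappa(T)=s-1\ \text{ if } ij\in E,\qquad \delta_{ij}\kappa(T)=(s-1)^+\ \text{ if } ij\notin E. \tag{3}$$
The formula follows from (1).

Every $T$ has positive probability. So a non-adjacent pair has $K_{ij}>0$ exactly when $s_{ij}(T)\ge2$ for some $T$. Given a hole through $i$ and $j$, take $T$ to be its other nodes. Conversely, given two components adjacent to both nodes, take a shortest path from $i$ to $j$ through each. Both paths are induced and no edge joins their interiors, so they form a hole.

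(ii) The cycle space is the direct sum of the cycle spaces of the blocks. Therefore
$$\kappa=\sum_{v\in V}u_v-\sum_{e\in E}u_e+\beta,\qquad \beta(T)=\sum_{B}\beta(T\cap B), \tag{4}$$
where $B$ ranges over the cyclic blocks. The term for $B$ depends only on nodes of $B$ and vanishes on sets of at most two nodes. Hence $\beta$ is a linear combination of functions $u_F$ with $|F|\ge3$ and $F$ inside a cyclic block. For $|S|\ge2$, we have $K^k_S=\Phi^k_S(\beta)-\mathbf 1[S\in E]$. This can be positive only if $S$ is a subset of such an $F$.

(iii) The Shapley value of a model $f$ at $v$ equals $\sum_{S\ni v}\Phi^k_S(f)/|S|$. This is the reduction formula of Bui et al., and it holds because both sides equal $\mathbf 1[v\in F]/|F|$ on $u_F$. The function $\beta$ is nondecreasing, and $\beta(V)>\beta(V\setminus v)$ if $v$ lies on a cycle. Its Shapley value at such a node is therefore positive, so $\Phi^k_S(\beta)>0$ for some $S\ni v$. For $k\ge3$, the index $\Phi^k(\beta)$ vanishes on sets of at most two nodes. Hence $|S|\ge3$ and $K^k_S=\Phi^k_S(\beta)>0$. ∎

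### A.2 Motif Search

For an edge $e$, put $a_e=\Phi^2_e(\beta)$. By (4), $K_e=a_e-1$. Moreover, $a_e=0$ for a bridge, and otherwise $a_e$ depends only on the block containing $e$. Define
$$X(R)=\beta(R)-\sum_{e\in E_R}a_e.$$

**Lemma A.1.** *Let $H$ be the $3\times3$ grid or a 2-connected outerplanar graph with a hole. Then $0\le a_e<1$ for all its edges, and $X(R)<X(H)$ for every $R\subsetneq H$.*

*Proof.* Draw $H$ as the usual grid, or with all nodes on the outer face. By Euler's formula, $\beta(R)$ counts the bounded faces of $R$. Since $R$ is induced, a bounded face of $R$ is either a face of $H$ or has a node of $H$ in its interior. Such a node is not on the outer face of $H$.

*Outerplanar case.* Here $\beta=\sum_Fu_F$, summed over the bounded faces, which are exactly the induced cycles. An edge lies on at most two of them, so $0\le a_e\le2/3$. Moreover,
$$X(R)=\sum_{F\subseteq R}\Big(1-\frac{2}{|F|-1}\Big)-\sum_{F\not\subseteq R}\frac{|E_{F\cap R}|}{\binom{|F|}2}.$$
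Every term of the first sum is nonnegative, and the term of a hole is positive. Thus $X(H)>0$. If $R$ contains no face, then $X(R)\le0$. Otherwise, $R$ contains some but not all bounded faces. These faces are connected through shared edges, so a face not contained in $R$ has an edge in $R$. The second sum is then positive, and $X(R)<X(H)$.

*Grid case.* Let $O$ be the outer eight-cycle. The only additional face appears when $R=O$. Hence
$$\beta=\sum_{\text{unit squares }F}u_F+u_O-u_H. \tag{5}$$
The eight outer edges have $a_e=\frac16+\frac1{28}-\frac1{36}=\frac{11}{63}$. The four inner edges have $a_e=\frac26-\frac1{36}=\frac{11}{36}$. This gives $X(H)=4-\frac{88}{63}-\frac{11}{9}=\frac{29}{21}$.

If $R$ omits the center, then $X(R)\le\beta(R)\le1$. Otherwise, $R$ contains $z\le3$ unit squares, and $\beta(R)=z$. Each square has two outer edges of its own, and two inner edges that lie in two squares each. So
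$$X(R)\le z\Big(1-\frac{22}{63}-\frac{11}{36}\Big)=\frac{29z}{84}<\frac{29}{21}.\qquad∎$$

*Proof of Theorem 4.4.* We have $\Psi^k(f)=cK^k$.

Let $c>0$. The objective is at most $c\big(M+\sum_{|S|\ge2}(K^k_S)^+\big)$. The motifs are the cyclic blocks, so $(H_1,\dots,H_m)$ attains this bound by Theorem 4.3(ii). Every maximizer must therefore use $M$ nodes and contain every $S$ with $|S|\ge2$ and $K^k_S>0$. Claims (i) and (ii) follow from Theorem 4.3(i) and (iii), respectively.

For (iii), write $H=H_1$. By Theorem 4.3(i) and Lemma A.1, the positive entries of $cK^2$ are exactly the edges. A nonempty connected set $S$ therefore has objective value
$$|c|\sum_{e\in E_S}(1-a_e)=|c|\big(|S|-1+X(S\cap H)\big).$$
If $|S|\le|H|$ and $S\ne H$, then $S\cap H\subsetneq H$. By Lemma A.1, $S$ has a strictly smaller value than $H$. So does the empty set. ∎

*Proof of Corollary 4.5.* Dividing $f$ by $|c|$ does not change the maximizers. There are finitely many feasible solutions, and the value of each is continuous in the values of $f$ on nonempty connected sets. Thus, for small $\eta$, every maximizer for $f$ is a maximizer for the constant $c$. For (a), a logit $g$ satisfies $(g+t)/|t|\to\pm1$ as $t\to\pm\infty$. For (b), each of $q$ class probabilities tends to $1/q$ as the temperature grows. ∎

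*Proof of Proposition 6.1.* The singleton scores are computed exactly. By (4), every sample of $\delta_{ij}\kappa$ is nonpositive unless $i$ and $j$ lie in the same motif. As in the proof of Theorem 4.4, every maximizer then uses $M$ nodes and contains every pair with a positive estimate. By (3), a non-adjacent pair has a positive estimate as soon as one sample is positive.

Now $\delta_{ij}u_F(T_{ij})$ equals $1$ if $i$ and $j$ are the last two nodes of $F$ in the ordering, and $0$ otherwise. Hence a sample is positive with probability $1/10$ for a non-adjacent pair of the five-cycle, and $1/6$ for a diagonal of the square in the house. By (5), the probability is at least $\frac16-\frac1{36}>\frac1{10}$ for a diagonal of a unit square in the grid. Every node on a hole belongs to one of these pairs. A union bound over at most $M$ nodes completes the proof. ∎

### A.3 Complexity

*Proof of Theorem 4.6.* Let $\rho$ be the radius. The function $T\mapsto\mathbf 1[v\in T]\,h_v(T)$ depends only on the ball of radius $\rho$ around $v$, which has bounded size. Its Shapley-Taylor index is supported in that ball and takes constant time to compute. Summing over $v$ gives the first claim. It also shows that $\Phi^2_{ij}=0$ for pairs at distance greater than $2\rho$.

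Lévêque et al. (2009, Section 2.4), extending Bienstock (1991), prove that the following problem is NP-complete. Given a graph of maximum degree at most three and two non-adjacent nodes $i,j$ of degree two, decide whether a hole passes through both.

Subdivide each of the two edges at $i$ with $2\rho$ new nodes. Every cycle through $i$ uses both edges, and no chord of such a cycle is created or destroyed. So the answer is unchanged. The distance from $i$ to $j$ now exceeds $2\rho$, and Proposition 4.2 gives $\Psi^2_{ij}=bK_{ij}$. By Theorem 4.3(i), this is nonzero exactly when the hole exists. ∎

### A.4 Size of the Bias

Call $(ij,T)$ *free* if $ij\in E$, $T\subseteq V\setminus ij$ and $s_{ij}(T)=0$. Put
$$W(p)=\sum_{(ij,T)\text{ free}}p^{|T|}(1-p)^{n-2-|T|}.$$
If each node is kept independently with probability $p$, then $W(p)$ is the expected number of edges whose ends are joined by no other path with all interior nodes kept.

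When edges are sampled instead of nodes, the analogous integral of $W$ equals $r$ by Kruskal's algorithm (compare the sampling lemma of Karger et al., 1995). For node sampling, we use an exchange argument.

**Lemma A.2.** *Every graph satisfies $\int_0^1W(p)\,dp\le r$.*

*Proof.* Number the nodes $1,\dots,n$. For $U\subseteq V\setminus v$, let $\gamma_v(U)=1$ if the component of $v$ in $U\cup v$ contains a node smaller than $v$, and $\gamma_v(U)=0$ otherwise. This function is nondecreasing in $U$. Let $g_v(p)$ be its expectation when each node other than $v$ is kept with probability $p$. Then $g_v(0)=0$. Also $\sum_vg_v(1)=r$, since only the smallest node of each component of $G$ contributes $0$.

Call $(v,j,U)$ *pivotal* if $j\ne v$, $U\subseteq V\setminus vj$, $\gamma_v(U)=0$ and $\gamma_v(U\cup j)=1$. Differentiating the product measure (the Margulis-Russo formula) gives
$$\sum_vg_v'(p)=\sum_{(v,j,U)\text{ pivotal}}p^{|U|}(1-p)^{n-2-|U|}.$$
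It suffices to map free pairs injectively to pivotal triples, with $|U|=|T|$.

Let $(ij,T)$ be free. Let $A$ be the component of $i$ in $T\cup i$, and let $A'$ be the component of $j$ in $T\cup j$. Since $s_{ij}(T)=0$, these sets are disjoint. Name the ends of the edge so that $\min A>\min A'$, and put
$$v=\min A,\qquad U=(T\cup i)\setminus v.$$
Then $|U|=|T|$. The component of $v$ in $U\cup v=T\cup i$ is $A$, so $\gamma_v(U)=0$. Adding $j$ joins $A$ to $A'$, so $\gamma_v(U\cup j)=1$. Thus $(v,j,U)$ is pivotal.

The triple determines $A$. The node $i$ is the only neighbor of $j$ in $A$, because any other would lie in a component of $T$ adjacent to both $i$ and $j$. So the triple determines $i$, and then $T=(U\cup v)\setminus i$. The map is injective. Hence $W\le\sum_vg_v'$, and integration gives the claim. ∎

*Proof of Theorem 5.1.* **Upper bound.** The entries of $K^2$ sum to $\kappa(V)$, so the pair scores sum to $-r$. The negative pair scores therefore have total magnitude $r+P(G)$. This gives the formula for $\|K^2\|_1$.

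By Theorem 4.3(i), only edges can have negative scores, and $-K_{ij}\le\Pr[s_{ij}(T_{ij})=0]$. Using (1),
$$r+P(G)\le2\int_0^1(1-p)W(p)\,dp.$$
Let $p_0=r/|E|\le1$. Since $0\le W\le|E|$, Lemma A.2 gives
$$\int_0^1(1-p)W\,dp=(1-p_0)\int_0^1W\,dp+\int_0^1(p_0-p)W\,dp\le(1-p_0)r+\frac{|E|p_0^2}{2}=r-\frac{r^2}{2|E|}.$$
Thus $P(G)\le r-r^2/|E|$. This is the stated bound, because $|E|=r+\beta(V)$.

When $|E|\ge2n$, the bound is increasing in $r\le n$, so it is at most $n-n^2/|E|$. In $G(n,d/n)$, we have $|E|/n\to d/2>2$ in probability, and $P/n\le1$ always. This gives the upper limit $1-2/d$.

**Lower bound.** Let $\theta(\lambda)$ be the largest root in $[0,1]$ of $\theta=1-e^{-\lambda\theta}$. We use the theorem of Erdős and Rényi (1960): in a binomial random graph whose mean degree tends to $\lambda$, the fractions of nodes in the largest and second largest components tend in probability to $\theta(\lambda)$ and $0$.

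Fix $p\in(0,1)$. Let $T$ contain each node other than $1$ and $2$ independently with probability $p$. Put $\sigma_n(p)=\mathbb E\,s_{12}(T)$, where the expectation includes the graph. The edges from $1$ and $2$ to $T$ are independent of the edges inside $T$, so
$$\sigma_n(p)=\mathbb E\sum_{C\in\zeta(T)}\big(1-(1-d/n)^{|C|}\big)^2.$$
Each term is at most $d^2|C|^2/n^2$, so the sum is at most $d^2$. The components other than the largest contribute at most $d^2/n$ times the size of the second largest, which tends to $0$ in probability. The largest has $|C|/n\to p\,\theta(pd)$, so its term tends to $(1-e^{-pd\,\theta(pd)})^2=\theta(pd)^2$. By bounded convergence, $\sigma_n(p)\to\theta(pd)^2$.

Let $P_0\le P$ be the sum of the scores of the non-adjacent pairs. Then $P_0=-r-\sum_{e\in E}K_e$. The quantity $s_{ij}$ does not depend on whether $ij$ is an edge. Hence
$$\mathbb E\,P_0\ge-n+\binom n2\frac dn\cdot2\int_0^1(1-p)\big(1-\sigma_n(p)\big)\,dp.$$
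Apply bounded convergence again and substitute $\lambda=pd$:
$$\liminf_{n\to\infty}\frac{\mathbb E\,P_0}{n}\ge-1+\int_0^d\Big(1-\frac\lambda d\Big)(1-\theta^2)\,d\lambda\ge-1+\int_0^\infty\Big(1-\frac\lambda d\Big)(1-\theta^2)\,d\lambda.$$
The last step holds because the integrand is negative for $\lambda>d$.

We have $\theta=0$ for $\lambda\le1$, and $\lambda=-\ln(1-\theta)/\theta$ for $\lambda>1$. Integration by parts gives
$$\int_0^\infty(1-\theta^2)\,d\lambda=-2\int_0^1\ln(1-\theta)\,d\theta=2,$$
$$\int_0^\infty\lambda(1-\theta^2)\,d\lambda=\int_0^1\frac{\ln^2(1-\theta)}{\theta}\,d\theta=2\sum_{j\ge1}j^{-3}<2.41.$$
(The last series is the constant in Frieze's (1985) theorem on random minimum spanning trees.) This proves the lower limit.

Finally, $P\le r<n$ gives $n+3P\le\|K^2\|_1<4n$. Letting $d\to\infty$ shows that $4$ is optimal. ∎

*Proof of Proposition 5.2.* Let $\ell=(n-4)/2$. Take two complete bipartite graphs with sides of sizes $2$ and $\ell$. Call their two-node sides $\{y,y'\}$ and $\{z,z'\}$, and add the edge $yz$. Mark the other $\ell$ nodes of the first copy. The model ignores unmarked nodes, so their Shapley-Taylor interactions vanish.

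The function $g|_E$ counts the components that contain a marked node. Since $yz$ is a bridge, it depends only on nodes of the first copy. Thus $\Psi^2_{zz'}(g)=0$.

Suppose $T$ avoids $y$ and $y'$ and contains $x$ marked nodes. Then $g|_E(T)=x$, and adding $y$, $y'$ or both gives the value $\min(x,1)$. So $\delta_{yy'}g|_E(T)=(x-1)^+=\delta_{yy'}\kappa(T)$. By symmetry,
$$\Psi^2_{yy'}(g)=K_{yy'}=K_{zz'}=:w.$$
Each node precedes two other given nodes with probability $1/3$, so $w\ge\ell/3-1=(n-10)/6$.

Since $\varphi\circ g=\varphi(0)+(\varphi(1)-\varphi(0))g$, the pairs $yy'$ and $zz'$ receive $\varphi(1)w$ and $\varphi(0)w$. One of these has magnitude at least $|\varphi(1)-\varphi(0)|\,w/2$. ∎

*Proof of Proposition 5.3.* The model $f-\kappa$ vanishes on connected sets. By **RNP** its index is zero, so $\mathcal I(f)=\mathcal I(\kappa)$ by **L**.

Write $\kappa=\sum_F\Delta(F)u_F$. If $F$ splits into nonempty parts $F_1,F_2$ with no edges between them, then $\kappa(T)=\kappa(T\cap F_1)+\kappa(T\cap F_2)$ for $T\subseteq F$. Hence $\Delta(F)=0$, and only connected sets $F$ occur.

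For connected $F$, **RNP** applies to $u_F$ at every node outside $F$. So $\mathcal I(u_F)$ is supported on subsets of $F$, and by **CE** its entries sum to $1$. If $|F|\ge3$, then **ID** and $k\ge3$ place all nonzero entries on sets of at least three nodes.

By (4), every $F$ with $|F|\ge3$ and $\Delta(F)\ne0$ lies in a cyclic block, and the coefficients of these sets within a block $B$ sum to $\beta(B)$. Distinct blocks share at most one node, so summing over $F$ proves both claims. ∎
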